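# Sinusoids Measure the Stability of Singleton Turnpikes in Concave Problems

Claude

*Autonomous unpublished manuscript*

Zaslavski [13, Chap. 2] proved that approximate solutions of a discrete-time optimal control problem remain near a singleton turnpike when the objective and the constraints are changed at every step by a small amount $\delta$. We ask how near. Suppose that the states lie in $R^n$ and that the objective is concave near an interior turnpike. We show that, for small $\delta$, the worst long-run mean distance from the turnpike is the amplitude of the largest sinusoid which loses at most $\delta$ per step, up to a factor depending only on $n$. No smoothness or strict concavity is needed. The same amplitude decides whether the pointwise distance obeys a Hölder bound, and such a bound always holds if the concave objective is analytic or semialgebraic. Without concavity, stability can be arbitrarily weak even for polynomial objectives of degree 12 with states in the plane.

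## 1 Preliminaries and Main Results

Let $X\subset R^n$ be compact and carry the Euclidean metric. Let $\Omega\subset X\times X$ be closed, and let $v:X\times X\to R^1$ be bounded and upper semicontinuous. An $(\Omega)$-program is a finite or infinite sequence with $(x_t,x_{t+1})\in\Omega$ for all $t$. We place the turnpike at $0$ and normalize $v(0,0)=0$. For a turnpike in the interior of $X$, the assumptions of [13] take the following form. They are in force throughout.

(A1) For some $\bar r\in(0,1)$, the set $\Omega$ contains all $(x,y)\in R^n\times R^n$ with $|x|,|y|\le\bar r$, and $v$ is continuous at $(0,0)$.

(A2) There is $\bar c>0$ such that $\sum_{t=0}^{T-1}v(x_t,x_{t+1})\le\bar c$ for every finite $(\Omega)$-program.

(A3) Every infinite $(\Omega)$-program for which these sums are bounded converges to $0$.

Our positive results need one more assumption.

(C) The function $v$ is concave on $\{(x,y):|x|,|y|\le\bar r\}$.

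Fix $\bar\lambda\in(0,\bar r)$ and put $B=\{x:|x|\le\bar\lambda\}$. A *$\delta$-perturbation* consists of functions $u_t:X\times X\to R^1$ and sets $\Omega_t\subset X\times X$, $0\le t<T$, such that

- $\sup|u_t-v|\le\delta$;
- $B\times B\subset\Omega_t$;
- each point of $\Omega_t$ is within $\delta$ of $\Omega$ in the metric $|x-x'|+|y-y'|$.

Its programs satisfy $(x_t,x_{t+1})\in\Omega_t$ and have the value $\sum_tu_t(x_t,x_{t+1})$. The *defect* of a program on $[s,s']$ is the supremum of the values of programs on $[s,s']$ with the same endpoints, minus its own value there. Improvements on non-overlapping intervals can be made simultaneously. Hence the defects on non-overlapping subintervals of an interval add up to at most the defect on that interval.

Fix natural numbers $l_1,l_2$. For $T>l_1+l_2$ and $M>0$, let $\mathcal P(\delta,T,M)$ consist of all programs $\{x_t\}_{t=0}^T$ of all $\delta$-perturbations such that $0$ is reachable from $x_0$ on $[0,l_1]$ in the perturbed system, and one of the following holds:

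(a) $x_T$ is reachable from $0$ on $[T-l_2,T]$, and the defect on $[0,T]$ is at most $M$;

(b) the value is within $M$ of the supremum over all programs starting at $x_0$.

We also fix $M>0$. The following result is contained in Theorems 2.2–2.5 of [13].

**Theorem 1** (Zaslavski) *For each $\epsilon>0$ there exist $\delta_0\in(0,1)$ and an integer $L_0>l_1+l_2$ such that the following holds for $0<\delta\le\delta_0$ and $T>2L_0$. Each element of $\mathcal P(\delta,T,M)$ has $|x_t|>\epsilon$ for at most $L_0$ indices. Each element of $\mathcal P(\delta,T,\delta)$ has $|x_t|\le\epsilon$ for $L_0\le t\le T-L_0$.*

Below, $\delta_0$ and $L_0$ are the numbers which correspond to $\epsilon=\bar\lambda$.

The proof of Theorem 1 uses compactness and gives no rate. To ask for one, define the *mean displacement*
$$D(\delta)=\limsup_{T\to\infty}\ \sup\Big\{\frac1T\sum_{t=0}^{T-1}|x_t|:\ \{x_t\}\in\mathcal P(\delta,T,M)\Big\}.$$
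The *pointwise displacement* $E(\delta)$ is the infimum of all $\epsilon>0$ for which $\mathrm{Card}\{t:|x_t|>\epsilon\}$ is bounded uniformly over $T$ and $\mathcal P(\delta,T,M)$. Clearly $D(\delta)\le E(\delta)$.

A *sinusoid* is a function $z(\tau)=a+\mathrm{Re}(e^{i\tau}b)$, with $a\in R^n$ and $b\in\mathbb C^n$, together with a frequency $\theta\in R^1$. Its *amplitude* is $\|z\|_\infty=\max_\tau|z(\tau)|$. If $z$ takes values in $B$, it generates the $(\Omega)$-programs $x_t=z(\tau+t\theta)$, and its *loss* is
$$\ell(z,\theta)=-\frac1{2\pi}\int_0^{2\pi}v(z(\tau),z(\tau+\theta))\,d\tau .$$
For $\eta\ge0$ set
$$R(\eta)=\sup\{\|z\|_\infty:\ \|z\|_\infty\le\bar\lambda,\ \ell(z,\theta)\le\eta\}.$$
This is a problem in $3n+1$ real variables which involves neither a horizon nor a perturbation.

**Theorem 2** *Assume (C). Then for all $\delta\in(0,\delta_0]$,*
$$\frac1{72}R(\delta)\le D(\delta)\le70\,n^{3/2}R(\delta).$$
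*The lower bound is achieved by exactly optimal programs of a perturbation with $\Omega_t=\Omega$ and $u_t(x,y)=v(x,y)+g(x)$, where $g$ is Lipschitz and independent of $t$ and $T$.*

Thus time dependence, discontinuity of the perturbation and changes of the constraints together enlarge the mean displacement by at most a factor depending on $n$.

**Theorem 3** *Assume (C), and let $R(\eta)=O(\eta^\gamma)$ as $\eta\to0$, where $\gamma\in(0,1]$. Put $\kappa=\frac\gamma2(\gamma^3/3)^n$. Then there is $C>0$ such that for $0<\delta\le\delta_0$ and $T>C\delta^{-1/2}$:*

*(i) each element of $\mathcal P(\delta,T,M)$ has $|x_t|>C\delta^\kappa$ for at most $C\delta^{-3/2}$ indices;*

*(ii) each element of $\mathcal P(\delta,T,\delta)$ has $|x_t|\le C\delta^\kappa$ for $C\delta^{-1/2}\le t\le T-C\delta^{-1/2}$.*

In particular $E(\delta)\le C\delta^\kappa$. Since $R/72\le D\le E$, it follows under (C) that $E$ is bounded by a positive power of $\delta$ if and only if $R$ is.

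We write $f\asymp g$ if $f/g$ lies between two positive constants for small values of the argument.

**Corollary 4** *Assume (C), and let $v$ be real analytic or semialgebraic near $(0,0)$. Then there is a rational $\gamma\in(0,1]$ such that $D(\delta)\asymp R(\delta)\asymp\delta^\gamma$. Hence the conclusions of Theorem 3 hold.*

The qualitative background is due to McKenzie [6], who proved neighborhood turnpike theorems without strict concavity and connected convergence with the absence of cyclic paths on the von Neumann facet. We use his value-loss method. For quadratic objectives, testing on sinusoids is the classical frequency condition [12], which rests on Parseval's identity.

The quantitative turnpike and sensitivity estimates known to us in finite dimensions start from a nondegeneracy hypothesis, such as strict dissipativity with a given rate [2], second-order conditions [7, 8] or strong convexity [10]. See [11] for a survey. Those works allow dynamics which do not satisfy (A1). The converse theorems of [4] produce a dissipation rate but no finite-dimensional formula for it. Theorem 2 instead gives the correct order for each individual concave problem, however degenerate. We know of no earlier result of this kind, nor of Corollary 4.

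## 2 Limitations

The next three results show that concavity cannot be omitted from Theorem 2, that $D$ cannot be replaced by $E$, and that the factor must depend on $n$. In all three, $X$ is the closed unit ball and $\Omega=X\times X$.

Identify $R^2$ with $\mathbb C$. For real $\alpha$ define a real polynomial of degree 12 by
$$v_\alpha(x,y)=-\big(\mathrm{Im}(w\bar x)\big)^2-\big(|w-x|^2-|x|^2P(x)\big)^2,$$
where $w=e^{-2\pi i\alpha}y$, the bar denotes conjugation, and $P(x)=10^{-4}\big((\mathrm{Im}\,x)^2-|x|^4\big)$.

**Theorem 5** *For each irrational $\alpha$, the function $v_\alpha$ satisfies (A1)–(A3), and $R(\eta)=O(\eta^\gamma)$ for some $\gamma>0$. However, for each positive function $\psi$ with $\lim_{\delta\to0}\psi(\delta)=0$, there is a residual set of irrational $\alpha$ for which*
$$\limsup_{\delta\to0}D(\delta)/\psi(\delta)=\infty .$$

**Proposition 6** *Let $n=2$ and $\beta>1$. There is a concave $v$ satisfying (A1)–(A3) for which $D(\delta)\asymp\delta^{1/\beta}$ and $\liminf_{\delta\to0}\delta^{-1/\beta^2}E(\delta)>0$.*

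**Proposition 7** *For each $n$ there is a concave $v$ satisfying (A1)–(A3) for which $D(\delta)\ge\sqrt n\,R(\delta)/24$ for all small $\delta$.*

We do not determine the best factor between the orders $n^{1/2}$ and $n^{3/2}$, and we do not claim that $\kappa$ is optimal.

## 3 Five Lemmata

The letter $C$ denotes positive constants which depend only on the fixed data. They never depend on $\delta$, $\eta$, $T$, the perturbation or the program.

Suppose that (C) holds. Applying (A2) to constant programs gives $v(x,x)\le0$ for $|x|\le\bar r$. So $v$ has a supergradient at $(0,0)$ which is orthogonal to the diagonal. In other words, for some $p\in R^n$ the *value loss*
$$c(x,y)=-v(x,y)+p\cdot(x-y)$$
is nonnegative on $B\times B$. It is convex and vanishes at $(0,0)$. Since $\bar\lambda<\bar r$, there is $\Lambda>0$ such that
$$|c(x,y)-c(x',y')|\le\Lambda(|x-x'|+|y-y'|)\quad\text{on }B\times B.$$

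The loss of a sinusoid is the mean of $c(z(\tau),z(\tau+\theta))$. By scaling sinusoids, and by considering constant ones, we obtain for $s\ge1$ and $a\in B$
$$R(s\eta)\le sR(\eta),\qquad |a|\le R(c(a,a)),\qquad R(\eta)\ge\min\{\bar\lambda,\eta/(2\Lambda)\}.\tag{1}$$

The first three lemmata do not use (C).

**Lemma 8** *Every sinusoid satisfies $|b|\le\sqrt2\|z\|_\infty$, and $|z(\tau)|\ge\|z\|_\infty/2$ on at least one third of a period.*

*Proof* Since $2\,\mathrm{Re}(e^{i\tau}b)=z(\tau)-z(\tau+\pi)$, both $|\mathrm{Re}\,b|$ and $|\mathrm{Im}\,b|$ are at most $\|z\|_\infty$. Next choose $\tau_0$ and a unit vector $\nu$ with $\nu\cdot z(\tau_0)=\|z\|_\infty$. Then
$$\nu\cdot z(\tau)=\|z\|_\infty-h(1-\cos(\tau-\tau_0)),\qquad 0\le h\le\|z\|_\infty .$$
This is at least $\|z\|_\infty/2$ when $|\tau-\tau_0|\le\pi/3$. Lemma 8 is proved.

**Lemma 9** *(i) Let $\delta,r,h>0$ and $u(x,y)=v(x,y)+\delta\min\{1,|x|/r\}$. Suppose that for each $T$ some sequence $\{y_t\}_{t=0}^T\subset B$ satisfies $\sum_{t<T}u(y_t,y_{t+1})\ge h\delta T$. Then $D(\delta)\ge hr$.*

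*(ii) Let $\Omega=X\times X$ and $v\le0$. If $v(x_t,x_{t+1})\ge-\delta$ for all $t\ge0$, then $\{x_t\}_{t=0}^T\in\mathcal P(\delta,T,M)$ for all $T>l_1+l_2$.*

*Proof* (i) By upper semicontinuity there is a $u$-optimal $(\Omega)$-program $\{x_t\}$ from $y_0$ to $y_T$. Its endpoints lie in $B$, so it belongs to $\mathcal P(\delta,T,M)$. By (A2),
$$h\delta T\le\bar c+\frac\delta r\sum_{t<T}|x_t|.$$
Divide by $T$ and let $T\to\infty$.

(ii) The function $u=\min\{v+\delta,0\}$ is within $\delta$ of $v$. It is nonpositive and vanishes along the sequence, which is therefore optimal. Lemma 9 is proved.

The next lemma adapts the Hankel operator argument by which Boyd and Doyle [1] compared the peak and RMS gains of a linear system. We write $\|\cdot\|_1$ for the trace norm.

**Lemma 10** *Let $W\subset R^n\times R^n$ be a subspace with an arbitrary inner product and unit ball $U$, and let $r>0$. Suppose that $|b|<r$ whenever $b\in\mathbb C^n$ and $\theta\in R^1$ satisfy*
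$$\mathrm{Re}\big(e^{i\tau}(b,e^{i\theta}b)\big)\in U\quad\text{for all }\tau.\tag{2}$$
*Then there are linear maps $G_k:W\to R^n$, $k\in\mathbb Z$, with $\sum_k\|G_k\|_1\le4nr$, such that*
$$x_t=\sum_kG_k(x_{t-k},x_{t-k+1})\tag{3}$$
*for every bounded sequence $\{x_t\}_{t\in\mathbb Z}$ whose consecutive pairs lie in $W$.*

*Proof* Let $\Pi$ be the standard orthogonal projection onto $W$. The unit balls of the forms $\|\Pi w\|_W^2+j|w-\Pi w|^2$ on $R^{2n}$ are compact and decrease to $U$ as $j\to\infty$. By compactness, one of them satisfies the hypothesis. Restriction to $W$ does not increase trace norms. We may therefore assume that $W=R^{2n}$ and $\|(x,y)\|_W=|Ax+A'y|$, where the $2n\times2n$ matrix $(A\ A')$ is invertible.

If $|(A+e^{i\theta}A')b|\le1$, then (2) holds. Hence $|b|\le r|(A+e^{i\theta}A')b|$ for all $b$ and $\theta$. Define
$$\mathcal A:\ell^2(\mathbb Z,R^n)\to\ell^2(\mathbb Z,R^{2n}),\qquad(\mathcal Ax)_t=Ax_t+A'x_{t+1}.$$
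Parseval's identity gives $\|x\|\le r\|\mathcal Ax\|$. Let $\mathcal Gf$ be the unique minimizer of $\|\mathcal Ax-f\|$. Then $\mathcal G$ is linear, $\|\mathcal G\|\le r$ and $\mathcal G\mathcal A=I$. It commutes with shifts, so $(\mathcal Gf)_t=\sum_kF_kf_{t-k}$ for certain matrices $F_k$.

Let $H_+$ be the part of $\mathcal G$ with inputs at times $\le-1$ and outputs at times $\ge0$. We claim that its rank is at most $n$. Suppose that $f_t=0$ for $t\ge0$ and that $x=\mathcal Gf$ has $x_0=0$. Replace all $x_t$, $t\ge1$, by zero. This leaves $(\mathcal Ax-f)_t$ unchanged for $t<0$ and makes it zero for $t\ge0$. By uniqueness of the minimizer, $x_t=0$ for all $t\ge0$. Thus evaluation at time $0$ is injective on the range of $H_+$. The claim follows, and $\|H_+\|_1\le nr$.

The blocks of $H_+$ in positions $(t,-t-1)$, $t\ge0$, are $F_1,F_3,\dots$. They occupy distinct block rows and distinct block columns, so their trace norms add up to at most $\|H_+\|_1$. The positions $(t,-t-2)$ give the same bound for $F_2,F_4,\dots$.

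Let $H_-$ be the part of $\mathcal G$ with inputs at times $\ge0$ and outputs at times $\le0$. Replacing $x_t$, $t\le-1$, by zero shows in the same way that $\|H_-\|_1\le nr$. Its blocks in positions $(-t,t)$ and $(-t,t+1)$, $t\ge0$, comprise all $F_k$ with $k\le0$. Therefore $\sum_k\|F_k\|_1\le4nr$.

Put $G_k(x,y)=F_k(Ax+A'y)$. For finitely supported sequences, (3) is the identity $\mathcal G\mathcal A=I$. It extends to bounded sequences by dominated convergence. Lemma 10 is proved.

The following lemma is the main step. Its proof finds an ellipsoid inside a sublevel set of $c$ by reweighting the steps of a given program.

**Lemma 11** *Assume (C) and let $\eta>0$. Let $\{x_t\}_{t\in\mathbb Z}\subset B$ be periodic, and let $\mathbf M$ denote the mean over a period. If $\mathbf M\,c(x_t,x_{t+1})\le\eta$, then*
$$\mathbf M|x_t|\le35\,n^{3/2}R(\eta).$$

*Proof* Put $a=\mathbf Mx_t$. Jensen's inequality gives $c(a,a)\le\eta$, so $|a|\le R(\eta)$. The vectors $w_t=(x_t-a,x_{t+1}-a)$ have mean zero. Let $W$ be their span. We may assume $W\ne\{0\}$.

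We put these vectors in the position of Lewis [5]. Since they span $W$, the function $\mathbf M|Qw_t|-\log\det Q$ attains a minimum over the linear maps $Q$ of $W$ with positive determinant. For a minimizer $Q$ put $\langle w,w'\rangle=Qw\cdot Qw'$, with norm $\|\cdot\|$ and unit ball $U$. Differentiating along $(I+sN)Q$, for arbitrary $N$, gives
$$\mathbf M\frac{\langle w_t,\xi\rangle}{\|w_t\|}w_t=\xi\quad\text{for all }\xi\in W.\tag{4}$$
Here and below, quotients with $w_t=0$ are taken to be zero. Taking the trace gives $\mathbf M\|w_t\|=\dim W\le2n$. By (4) and the Cauchy–Schwarz inequality, every linear map $G:W\to R^n$ satisfies
$$\mathbf M|Gw_t|\le\Big(\mathbf M\frac{|Gw_t|^2}{\|w_t\|}\Big)^{1/2}\sqrt{2n}=\sqrt{2n\,\mathrm{tr}(GG^*)}\le\sqrt{2n}\,\|G\|_1.\tag{5}$$

Let $\xi\in U$ and $g_t=\langle w_t,\xi\rangle/\|w_t\|\in[-1,1]$. The weights $\omega_t=1+(g_t-\mathbf Mg_t)/2$ lie in $[0,2]$ and have mean $1$. By (4),
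$$\mathbf M\,\omega_t\,(x_t,x_{t+1})=(a,a)+\xi/2 .$$
Since $c$ is convex and nonnegative, we conclude that
$$(a,a)+\tfrac12U\subset\{w\in B\times B:\ c(w)\le2\eta\}.$$

Suppose now that $b$ and $\theta$ satisfy (2). Then $a+\frac12\mathrm{Re}(e^{i\tau}b)$ is a sinusoid in $B$ with loss at most $2\eta$. By Lemma 8 and (1),
$$|b|\le2\sqrt2R(2\eta)<6R(\eta).$$
Apply Lemma 10, with $r=6R(\eta)$, to the sequence $x_t-a$. In view of (5),
$$\mathbf M|x_t-a|\le\sum_k\mathbf M|G_kw_t|\le24n\sqrt{2n}\,R(\eta)\le34\,n^{3/2}R(\eta).$$
Adding $|a|\le R(\eta)$ proves Lemma 11.

The last lemma is pointwise. Its induction on dimension is in the spirit of error bounds obtained by facial reduction [9]. We use John's theorem: a compact convex set $K=-K$ in $R^N$ satisfies $U\subset K\subset\sqrt N\,U$ for some, possibly degenerate, ellipsoid $U$ centered at zero.

**Lemma 12** *Under the assumptions of Theorem 3, let $\eta>0$ and let $\{x_t\}_{t\in\mathbb Z}\subset B$ satisfy $c(x_t,x_{t+1})\le\eta$ for all $t$. Then $|x_0|\le C\eta^{(\gamma^3/3)^n}$.*

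*Proof* We may assume $\eta\le1$. Since $R\le\bar\lambda$, the bound $R(\eta')\le C(\eta')^\gamma$ holds for all $\eta'\geq 0$.

Let $\mathcal T$ be the set of all sequences as in the statement. It is convex, shift invariant and compact in the product topology, and it contains zero. Put $S=\{x_0:x\in\mathcal T\}$. Apply John's theorem to $\mathrm{conv}(S\cup-S)$. Let $1>s_1\ge\dots\ge s_n\ge0$ be the semiaxes of the resulting ellipsoid, and put $s_{n+1}=0$. Since $|x_0|\le\sqrt n\,s_1$, downward induction reduces the lemma to the inequalities
$$s_k\le C(\eta+s_{k+1})^{\gamma^3/3},\qquad k=1,\dots,n.\tag{6}$$

Fix $k$ with $s:=s_k>0$ and put $\sigma=\eta+s_{k+1}\le2$. Let $V$ be the span of the first $k$ axes, and let $\Pi$ be the orthogonal projection onto $V$. Define the compact convex sets
$$K=\{(\Pi x_0,\Pi x_1):x\in\mathcal T\}\subset B\times B,\qquad\Delta=\{y-x:(x,y)\in K\}\subset V.$$
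Points of $S$ lie within $\sqrt n\,s_{k+1}$ of $V$, so $c\le C\sigma$ on $K$.

Let $d\in[0,2]$ be the minimum of the support function of $\Delta$ on the unit sphere of $V$, and let it be attained at $\nu$. Then $\Delta$ contains the ball of radius $d$ about zero in $V$. Since $s\nu\in\mathrm{conv}(S\cup-S)$, there is $x^*\in\mathcal T$ with $|\nu\cdot x^*_0|\ge s$. It satisfies $\nu\cdot(x^*_{t+1}-x^*_t)\le d$ for all $t$.

*Step 1.* We show that
$$s^{1+1/\gamma}\le C(\eta+d).\tag{7}$$
This is clear if $d>s/2$. Otherwise let $m$ be a natural number with $md\le s/2$. If $\nu\cdot x_0^*\ge s$, then $\nu\cdot x_t^*\ge s/2$ for $-m\le t\le0$. If $\nu\cdot x_0^*\le-s$, then $\nu\cdot x_t^*\le-s/2$ for $0\le t\le m$.

In either case, the mean $(a,a')$ of the corresponding $m$ consecutive pairs satisfies $|a|\ge s/2$, $|a-a'|\le2/m$ and $c(a,a')\le\eta$. By (1), $s/2\le R(\eta+2\Lambda/m)$, and so $s^{1/\gamma}\le C(\eta+1/m)$. If $d>0$, take $m=\lfloor s/(2d)\rfloor\ge s/(4d)$. If $d=0$, let $m\to\infty$. This proves (7).

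*Step 2.* We show that
$$ds\le C\sigma^{\gamma^2}.\tag{8}$$
Assume $d>0$ and put $\mu=d/2\le1$. Let $w=(x,y)\in K$. Since $\mu|y-x|\le d$, there is $w'=(x',y')\in K$ with $y'-x'=-\mu(y-x)$. Then $(\mu w+w')/(1+\mu)$ is a diagonal point $(a,a)$ of $K$, and (1) gives $|a|\le C\sigma^\gamma$. From $-\mu w=w'-(1+\mu)(a,a)$ we obtain
$$c(-\mu w)\le C\sigma+4\Lambda|a|\le C\sigma^\gamma.$$
Also $c(\mu w)\le C\sigma$. Hence $c\le C\sigma^\gamma$ on the symmetric convex set $K'=\mu\,\mathrm{conv}(K\cup-K)\subset B\times B$.

Choose an ellipsoid $U$ with $U\subset K'\subset\sqrt{2n}\,U$. If $b$ and $\theta$ satisfy (2), then Lemma 8 gives $|b|\le\sqrt2R(C\sigma^\gamma)\le C\sigma^{\gamma^2}$. The consecutive pairs of the sequence $\mu\Pi x_t^*$ lie in $\sqrt{2n}\,U$. Lemma 10, applied in the span of $U$, yields $\mu s\le|\mu\Pi x_0^*|\le C\sigma^{\gamma^2}$. This proves (8).

By (7) and (8),
$$s^{3/\gamma}\le s^{2+1/\gamma}\le C(\eta+ds)\le C\sigma^{\gamma^2}.$$
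This is (6). Lemma 12 is proved.

## 4 Proof of Theorem 2

We begin with the lower bound. By compactness, some sinusoid $z$ in $B$ has amplitude $R(\delta)>0$ and loss at most $\delta$. Put $r=R(\delta)/12$ and let $u$ be as in Lemma 9(i). The sinusoid $z/6$ has loss at most $\delta/6$. By Lemma 8, its norm is at least $r$ on one third of a period.

Put $y_t=z(\tau+t\theta)/6$. The mean over $\tau$ of $\sum_{t<T}u(y_t,y_{t+1})$ is at least $T(\delta/3-\delta/6)$. For each $T$, some $\tau$ therefore makes this sum at least $\delta T/6$. Lemma 9(i) gives $D(\delta)\ge r/6=R(\delta)/72$, by means of programs of the stated kind.

For the upper bound, let $T>2L_0+2$ and $\{x_t\}\in\mathcal P(\delta,T,M)$. By Theorem 1, at most $L_0$ of its terms lie outside $B$. Let $s\le L_0$ and $s'\ge T-L_0$ be the first and last times at which it lies in $B$. The sequence $x_s,0,\dots,0,x_{s'}$ is a program of the perturbation. Comparison with it gives
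$$\sum_{t=s}^{s'-1}v(x_t,x_{t+1})\ge-2\sup|v|-2\delta T-M.$$

For $0\le t<T$ put $y_t=x_t$ if $x_t\in B$, and $y_t=0$ otherwise. Extend this sequence with period $T$. At most $2L_0+1$ of the $T$ consecutive pairs have changed. The terms containing $p$ cancel over a period, so
$$\sum_{t<T}c(y_t,y_{t+1})=-\sum_{t<T}v(y_t,y_{t+1})\le2\delta T+C.$$
Lemma 11 and (1) imply that
$$\frac1T\sum_{t<T}|x_t|\le35\,n^{3/2}\Big(2+\frac C{\delta T}\Big)R(\delta)+\frac CT.$$
Letting $T\to\infty$ completes the proof of Theorem 2.

## 5 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3* Put $m=\lceil\delta^{-1/2}\rceil\ge2$, and consider a program $\{x_j\}_{j=0}^T$ of a $\delta$-perturbation. Call $t$ *regular* if the interval $I=[t-2m,t+2m]$ lies in $[0,T]$, the program lies in $B$ on $I$, and its defect on $I$ is at most $\delta$. We show that
$$|x_t|\le C\delta^\kappa\quad\text{for each regular }t.\tag{9}$$

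Let $[s,s']\subset I$ with $s'-s\ge2$. Comparison with $x_s,0,\dots,0,x_{s'}$ gives
$$\sum_{j=s}^{s'-1}c(x_j,x_{j+1})\le\Lambda(|x_s|+|x_{s'}|)+3\delta(s'-s).\tag{10}$$
Repeat $x_{t-2m},\dots,x_{t-m-1}$ periodically. The closing pair has value loss at most $2\Lambda$. By (10), the mean value loss is at most $4\Lambda/m+3\delta\le C\delta^{1/2}$. Lemma 11 provides $s\in[t-2m,t-m]$ with $|x_s|\le C\delta^{\gamma/2}$. In the same way there is $s'\in[t+m,t+2m]$ with $|x_{s'}|\le C\delta^{\gamma/2}$. Apply (10) to these two times. Since $c\ge0$,
$$c(x_j,x_{j+1})\le C\delta^{\gamma/2},\qquad t-m\le j<t+m.$$

Put $y_j=(1-|j|/m)x_{t+j}$ for $|j|\le m$, and $y_j=0$ otherwise. Convexity and the Lipschitz bound give, for all $j\in\mathbb Z$,
$$c(y_j,y_{j+1})\le C\delta^{\gamma/2}+\Lambda/m\le C\delta^{\gamma/2}.$$
Since $y_0=x_t$, Lemma 12 yields (9).

Suppose that the program belongs to $\mathcal P(\delta,T,M)$. At most $4m$ times violate the first condition of regularity. By Theorem 1, at most $(4m+1)L_0$ others violate the second. Intervals $I$ whose centers are congruent modulo $4m$ do not overlap, so at most $4mM/\delta$ times violate the third. The total is at most $C\delta^{-3/2}$, which proves (i).

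If the program belongs to $\mathcal P(\delta,T,\delta)$, then by Theorem 1 every $t\in[L_0+2m,T-L_0-2m]$ is regular. This proves (ii) and Theorem 3.

We shall use the following result of van den Dries [3]. Globally subanalytic sets include the semialgebraic sets and the graphs of analytic functions restricted to compact semialgebraic subsets of their domains. They are closed under Boolean operations, products and projections. A positive globally subanalytic function $f$ on an interval $(0,\eta_0)$ satisfies $f(\eta)\asymp\eta^\gamma$ for some rational $\gamma$.

*Proof of Corollary 4* Along a sinusoid with zero loss, $c$ vanishes identically. The programs $z(\tau+t\theta)$ then have bounded sums, and (A3) shows that they converge to zero. The numbers $t\theta$ return arbitrarily close to $0$ modulo $2\pi$, so $z\equiv0$. By compactness, $R(\eta)\to0$ as $\eta\to0$.

Let $R_\infty(\eta)$ be the largest amplitude of a sinusoid in $B$ such that $c(z(\tau),z(\tau+\theta))\le\eta$ for every $\tau$. Given a sinusoid $z$ in $B$ with loss at most $\eta$, put
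$$\tilde z(\tau)=\frac1{2\pi}\int_0^{2\pi}(1+\cos\varphi)z(\tau+\varphi)\,d\varphi=a+\tfrac12\mathrm{Re}(e^{i\tau}b).$$
By Jensen's inequality, $\tilde z$ lies in $B$ and has value loss at most $2\eta$ at every $\tau$. Moreover, $z(\tau)=\frac32\tilde z(\tau)-\frac12\tilde z(\tau+\pi)$. Hence
$$R_\infty(\eta)\le R(\eta)\le2R_\infty(2\eta).$$

For small $\eta$, all the sinusoids involved lie in a ball $B'$ such that $v$ is globally subanalytic on $B'\times B'$. Regard $e^{i\tau}$ and $e^{i\theta}$ as variables on the unit circle. The definition of $R_\infty$ then shows that it is globally subanalytic near zero. Thus $R(\eta)\asymp R_\infty(\eta)\asymp\eta^\gamma$ with $\gamma$ rational. We have $\gamma>0$ because $R(\eta)\to0$, and $\gamma\le1$ by (1). Theorems 2 and 3 complete the proof.

## 6 Proofs of Theorem 5 and Propositions 6 and 7

*Proof of Theorem 5* Since $v_\alpha\le0=v_\alpha(0,0)$, assumptions (A1) and (A2) hold. For $x\ne0$, the equality $v_\alpha(x,y)=0$ means that
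$$y=e^{2\pi i\alpha}(1+s)x,\qquad s\in R^1,\qquad s^2=P(x).\tag{11}$$
Such an $s$ exists if and only if $|\sin\arg x|\ge|x|$. In that case $|s|\le|x|/100$, and so $1/|y|\le1/|x|+1/50$.

Let $\alpha$ be irrational. We claim that there is no sequence $\{x_t\}_{t=0}^\infty\subset X$ with $x_0\ne0$ along which $v_\alpha$ vanishes. Such a sequence would satisfy
$$|\sin(\arg x_0+2\pi\alpha t)|\ge|x_t|\ge(1/|x_0|+t/50)^{-1},\qquad t\ge0.\tag{12}$$
There are reduced fractions $j/q$ with arbitrarily large $q$ and $|\alpha-j/q|<q^{-2}$. For each of them, some $t\in\{0,\dots,q-1\}$ makes the left side of (12) at most $\pi/q+2\pi/q<10/q$. For large $q$ the right side exceeds $10/q$. This proves the claim.

Along a program with bounded sums, $v_\alpha(x_t,x_{t+1})\to0$. If the program did not converge to zero, a limit of its shifts would contradict the claim. Hence (A3) holds.

The claim also shows that only $z\equiv0$ has zero loss, so $R(\eta)\to0$ by compactness. The loss is a polynomial in the real coordinates of $a$, $b$ and $e^{i\theta}$. Therefore $R$ is a positive semialgebraic function of $\eta>0$, and $R(\eta)=O(\eta^\gamma)$ for some $\gamma>0$.

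Now take any fraction $j/q$. Starting from $x_0=e^{i\pi/(2q)}/(2q)$, define
$$x_{t+1}=e^{2\pi ij/q}\big(1\pm\sqrt{P(x_t)}\big)x_t,$$
with the plus sign if $|x_t|\le1/(2q)$ and the minus sign otherwise. By induction,
$$\arg x_t\in\frac\pi{2q}+\frac\pi q\mathbb Z,\qquad\frac1{4q}\le|x_t|\le\frac1q\le|\sin\arg x_t|.$$
Thus $P(x_t)\ge0$ and the sequence is well defined. By (11), $v_{j/q}$ vanishes along it.

There is an absolute constant $C_1$ with $\sup|v_\alpha-v_{\alpha'}|\le C_1|\alpha-\alpha'|$. By Lemma 9(ii), the problem with objective $v_\alpha$ therefore satisfies
$$D(\delta)\ge\frac1{4q}\quad\text{whenever}\quad C_1|\alpha-j/q|\le\delta.$$
Choose $\delta_q\in(0,1/q)$ with $\psi(\delta_q)\le q^{-2}$. The irrational points of
$$\bigcap_{N\geq 1}\ \bigcup_{q\ge N}\ \bigcup_{j\in\mathbb Z}\{\alpha:\ C_1|\alpha-j/q|<\delta_q\}$$
form a residual set. For each of them, $D(\delta_q)/\psi(\delta_q)\ge q/4$ for infinitely many $q$. Theorem 5 is proved.

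*Proof of Proposition 6* For $x=(\xi,\zeta)$ and $x'=(\xi',\zeta')$ put
$$v(x,x')=-|\xi|^\beta-\max\{0,\ \xi'-\xi+|\zeta|^\beta\}.$$
This function is concave and satisfies $v(x,x')\le-|\xi|^\beta-|\zeta|^\beta+\xi-\xi'$. The inequality implies (A2) and (A3), and together with Lemma 8 it gives $R(\delta)\le C\delta^{1/\beta}$. The constant sinusoid $(\delta^{1/\beta},0)$ has loss $\delta$. By Theorem 2, $D(\delta)\asymp\delta^{1/\beta}$.

For small $\delta$ put $h=\delta/2$ and $N=\lfloor h^{1/\beta-1}\rfloor$. Define a sequence of period $N+1$ by
$$x_t=(th,0)\quad(0\le t<N),\qquad x_N=\big(Nh,(Nh)^{1/\beta}\big).$$
Along this sequence, each of the two terms of $v$ is at least $-h$. Lemma 9(ii) gives $E(\delta)\ge(Nh)^{1/\beta}\asymp\delta^{1/\beta^2}$. Proposition 6 is proved.

*Proof of Proposition 7* Let $\Sigma(x^1,\dots,x^n)=(0,x^1,\dots,x^{n-1})$ and
$$v(x,y)=-\sum_{j=1}^n|(y-\Sigma x)^j|.$$
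This function is concave and nonpositive, and (A3) holds because $\Sigma^n=0$.

For a sinusoid $z$ put $f(\tau)=z(\tau+\theta)-\Sigma z(\tau)$. Lemma 8, applied to each coordinate of $f$, gives $\sum_j\|f^j\|_\infty\le6\ell(z,\theta)$. By induction on $j$, we have $\|z^j\|_\infty\le\sum_{k\le j}\|f^k\|_\infty$. Hence $R(\delta)\le6\sqrt n\,\delta$.

Let $\delta$ be so small that $r=n\delta/2\le\bar\lambda$. Let $y_t$ run cyclically through $re_1,\dots,re_n$, where $e_j$ are the coordinate vectors. Then $v(y_t,y_{t+1})=-r$ at the last step of each cycle and vanishes at the other steps. Lemma 9(i) applies with $h=1/2$ and gives
$$D(\delta)\ge n\delta/4\ge\sqrt n\,R(\delta)/24.$$
Proposition 7 is proved.
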